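# Communication-Optimal Federated Learning with Adaptive Modular Quantization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mao et al. state that federated learning with adaptive quantized gradients converges linearly when the sum of the $M$ local losses is smooth and strongly convex. This paper determines the best possible rate under those assumptions, with client dropouts included. Let $\kappa$ be the condition number of the sum. Suppose that in each round every client drops out with probability $p$, and otherwise uploads at most $b$ bits per coordinate. For small $\epsilon$ and large dimension $d$, reaching relative error $\epsilon$ takes

$$\Theta\Big(\Big(1+\frac{\log M}{\min\{b,\log(1/p)\}}\Big)\sqrt\kappa\log\frac1\epsilon\Big)\ \text{rounds}\qquad\text{and}\qquad\Theta\Big(dM\log M\,\sqrt\kappa\log\frac1\epsilon\Big)\ \text{uploaded bits.}$$

One deterministic method attains both bounds. It averages at most $\log_2M+9$ bits per coordinate per iteration, plus one short scalar, and requires only differentiability of the local losses. The lower bounds cover randomized protocols with arbitrary encoders and unlimited local computation.

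## 1 Introduction

Federated learning (FL) trains a model on data held by many clients. Its uplinks are slow, its clients are unreliable, and its local losses may differ greatly from one another. The Lazily Aggregated Quantized gradient method (LAQ) [1] reduces the uplink load by quantizing gradient innovations and skipping the small ones. The Adaptive Quantized Gradient method (AQG) of Mao et al. [2] also adapts the number of bits. Their Theorem 1 asserts that a Lyapunov function and the quantization errors decay like $\sigma^k$, for an unspecified $\sigma<1$, when the global loss is smooth and strongly convex. The theorem does not cover dropouts.

Several works give explicit rates. Alistarh and Korhonen [3], following Tsitsiklis and Luo [4], prove bounds of order $Md\log(1/\epsilon)$ from below and $Md\kappa\log\kappa\log(1/\epsilon)$ from above, and ask for the dependence on $\kappa$. Lin et al. [5] preserve acceleration at a finite bit rate for one client. Richtárik et al. [6] sharpen the theory of lazy aggregation. He et al. [7] obtain nearly tight accelerated rates for linear-span methods with independent unbiased compressors. However, these multi-client upper bounds depend on the regularity of each local loss. The familiar $\sqrt\kappa$ lower bounds restrict the algorithm to a span model [7, 8] or to matrix-vector queries [9, 10].

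This paper replaces Theorem 1 of [2] with a tight result. Theorem 1 below shows that a new method, Modular AQG (MAQG), achieves $\sigma=1-1/\sqrt{32\kappa}$. Its average precision is independent of $\kappa$, $d$ and the heterogeneity of the clients. Theorem 2 shows that no protocol improves on its rounds or bits by more than a constant factor in high dimension. In particular, the factor $\log M$ is necessary, and a dropping rate $p$ limits the useful bandwidth to about $\log(1/p)$ bits per coordinate.

Section 2 describes the system and the motivations, and Section 3 presents MAQG. Section 4 gives its convergence analysis, Section 5 gives the lower bounds, and Section 6 concludes. All proofs are in the appendix.

**Notation.** Table 1 lists the main symbols. Entropies are in nats.

*Table 1. Notations*

| Symbol | Meaning |
|---|---|
| $f=\sum_m f_m$, $\theta^*$ | global loss and its minimizer |
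| $\theta^k$ | model broadcast at iteration $k$ |
| $g_m^k$, $g^k$ | $\nabla f_m(\theta^k)$ and $\nabla f(\theta^k)$ |
| $D_f(u,v)$ | $f(u)-f(v)-\langle\nabla f(v),u-v\rangle$ |
| $b$ | bits per coordinate allowed in one round |
| $b^k$ | bits per coordinate selected at iteration $k$ |
| $\lVert\cdot\rVert$, $\lVert\cdot\rVert_F$ | Euclidean or operator norm, and Frobenius norm |

## 2 System Overview and Motivations

### 2.1 Federated Learning System

There are $M\ge2$ clients, and client $m$ holds a differentiable loss $f_m:\mathbb R^d\to\mathbb R$. The assumptions are those of [2].

**Assumption 1.** *The sum $f$ is $L$-smooth.*

**Assumption 2.** *The sum $f$ is $\mu$-strongly convex.*

Put $\kappa=L/\mu$. All parties know $L$, $\mu$ and a bound $F\ge f(0)-f(\theta^*)$. Without some such bound, no fixed number of bits can locate $\theta^*$.

In each *round* the server broadcasts an arbitrary message. Each client then drops out with probability $p\in[0,1)$, independently across clients and rounds. Every remaining client may upload at most $bd$ bits, where $b\ge1$ is an integer. An upload may be any measurable function of the client's whole loss, the uploads of earlier rounds, and shared or private randomness.

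A $K$-round protocol is *$\epsilon$-accurate* if, on every instance, the server's output satisfies $f(\hat\theta)-f(\theta^*)\le\epsilon F$ with probability at least $2/3$. Define

$$\Psi=1+\frac{\ln M}{\min\{b,\ln(1/p)\}},\qquad \ln(1/0)=\infty .$$

### 2.2 Motivations

First, the assumptions do not control local innovations. The proof in [2] bounds each local gradient difference by the global one. This fails for $f_{1,2}(\theta)=(\frac14\pm h)\|\theta\|^2$ with large $h$, although here $\kappa=1$.

A method for this setting should therefore decode only the sum of the uploads. Linear hashing does this, an idea due to Körner and Marton [11]. Bonawitz et al. [12] use modular wrapping in FL and tune its range statistically, and Davies et al. [13] use modular lattice quantizers for mean estimation. Exact convergence at the optimal cost additionally needs a range that is always valid and is small on average.

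Second, when local losses cancel, a single missing client can hide the global gradient. Quantization and dropouts should therefore be analyzed together.

## 3 MAQG: Modular Adaptive Quantized Gradient

Set

$$\alpha=\frac1{4L},\quad \tau=\frac1{\sqrt{8\kappa}},\quad \beta=\frac{1-\tau}{1+\tau},\quad \sigma=1-\frac\tau2,$$

$$\bar V=\frac{3F}2,\quad r_k^2=\frac{\tau\sigma^k\bar V}{4L},\quad \Delta_k=\frac{2r_k}{M\sqrt d}.$$

Each client runs Nesterov's recursion [14] on its own additive share of the model. Start from $x_m^0=y_m^0=0$ and $\theta^{-2}=\theta^{-1}=\theta^0=0$.

**Share update**
$$x_m^{k+1}=y_m^k-\alpha g_m^k,\qquad y_m^{k+1}=x_m^{k+1}+\beta(x_m^{k+1}-x_m^k).\tag{1}$$

**Share aggregation**
$$u_m^{k+1}=\operatorname{round}(y_m^{k+1}/\Delta_{k+1})\in\mathbb Z^d,\qquad \theta^{k+1}=\Delta_{k+1}\sum_m u_m^{k+1}.\tag{2}$$

Clients keep their unrounded shares, so rounding errors do not accumulate. This is a form of error feedback [5, 15]. It remains to compute the sum in (2) with few bits.

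### 3.1 Precision Selection Criterion

The global innovation satisfies $\|g^k-g^{k-1}\|^2\le2LD_f(\theta^{k-1},\theta^k)$. The right side is linear in $f$, so it is a sum of locally known scalars. For $k\ge1$, client $m$ uploads

$$\Big\lceil \frac{M\,D_{f_m}(\theta^{k-1},\theta^k)}{Lr_k^2}\Big\rceil \bmod q_0,\qquad q_0=\lceil30M/\tau\rceil.\tag{3}$$

The server adds these residues, takes the representative in $\{0,\dots,q_0-1\}$, and divides it by $M$. Call the result $\hat\chi_k$. With $\hat\chi_0=4/\tau$ and $\hat\chi_{-1}=0$, the criterion is

$$\rho_k=10+\sqrt{\hat\chi_k}+\sqrt{\hat\chi_{k-1}},\qquad b^k=\lceil\log_2(10M\rho_k)\rceil.\tag{4}$$

### 3.2 Quantization Scheme

For each integer $j\ge8$, fix an additive map $\phi_j:\mathbb Z^d\to\mathbb Z/q\mathbb Z$ with $q\le2^{jd}$ that is injective on the integer points of every ball of radius $2^j\sqrt d/20$. Lemma 2 shows that such maps exist.

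Client $m$ uploads $\phi_{b^k}(u_m^{k+1})$. The server adds the uploads and forms the prediction

$$\tilde\theta^{k+1}=(2+\beta)\theta^k-(1+2\beta)\theta^{k-1}+\beta\theta^{k-2}.\tag{5}$$

It then finds the integer point with the summed hash within distance $2^{b^k}\sqrt d/20$ of $\tilde\theta^{k+1}/\Delta_{k+1}$.

> **Algorithm 1 (MAQG).** For $k=0,1,\dots$:
> 1. The server broadcasts $\theta^k$. Each client performs (1) and, if $k\ge1$, uploads (3).
> 2. The server broadcasts $b^k$ from (4).
> 3. Each client uploads $\phi_{b^k}(u_m^{k+1})$.
> 4. The server decodes $\sum_m u_m^{k+1}$ and sets $\theta^{k+1}$ by (2).

This decoder uses exhaustive search. Coordinatewise residues can be decoded in linear time, at the cost of $\lceil\frac12\log_2d\rceil$ more bits per coordinate.

### 3.3 MAQG with Client Dropouts

Each upload is cut into packets of at most $bd$ bits. A client sends its next packet whenever it is active, and the server repeats its broadcast until all packets have arrived. Dropouts thus change the number of rounds but leave the iterates unchanged.

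## 4 Convergence Analysis

Let $x^k=\sum_mx_m^k$ and $y^k=\sum_my_m^k$, and define $z^k$ by $(1+\tau)y^k=x^k+\tau z^k$. The Lyapunov function and the quantization errors are

$$\mathbb V^k=f(x^k)-f(\theta^*)+\frac\mu4\|z^k-\theta^*\|^2,\qquad \varepsilon_m^k=\Delta_ku_m^k-y_m^k,$$

with $u_m^0=0$.

### 4.1 Convergence Guarantee

**Lemma 1.** *Under Assumptions 1 and 2, the recursion (1)–(2) satisfies*

$$\mathbb V^{k+1}\le(1-\tau)\mathbb V^k+(2-a_k)Lr_k^2,\qquad a_k=\frac{(1-\tau)D_f(x^k,\theta^k)+\frac\alpha4\|g^k\|^2}{Lr_k^2}\ge0.$$

The terms $a_k$ will also bound the precision. An iteration can be expensive only if the Lyapunov function drops correspondingly.

### 4.2 Linear Convergence with Strongly Convex Loss

**Lemma 2.** *The maps $\phi_j$ exist. Under Assumptions 1 and 2, Algorithm 1 computes (2) exactly at every iteration. Moreover, for every $N\ge1/\tau$,*

$$\frac1N\sum_{k<N}b^k\le\log_2M+9.$$

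**Theorem 1.** *Under Assumptions 1 and 2, MAQG satisfies, with $\sigma=1-1/\sqrt{32\kappa}$,*

$$\|\varepsilon_m^k\|_\infty^2\le\frac{\tau}{4LM^2d}\sigma^k\bar V,\qquad \mathbb V^k\le\sigma^k\bar V,\qquad f(\theta^k)-f(\theta^*)\le6\sigma^kF.$$

*For $\epsilon\le1/2$ and $d\ge\log_2\kappa$, it gives an $\epsilon$-accurate protocol with $O(\Psi\sqrt\kappa\ln(1/\epsilon))$ rounds and $O(dM\ln M\sqrt\kappa\ln(1/\epsilon))$ uploaded bits. The implied constants are absolute.*

## 5 Optimality Results

### 5.1 Hard Instances

A *GOE matrix* is a symmetric $d\times d$ matrix $G$ such that $\sqrt{d/2}\,G$ is standard Gaussian for the Frobenius inner product. Set

$$R=M-1,\quad \delta=140^{-48},\quad \lambda=\frac3\delta,\quad s=\frac1{1+8/\sqrt\kappa},\quad J=\Big\lfloor\frac{\sqrt\kappa\ln(1/\epsilon)}{1536}\Big\rfloor.$$

Define an $R\times R$ covariance matrix by

$$\Sigma^{-1}=\mathbf 1\mathbf 1^\top+\lambda^{-2}(I-\mathbf 1\mathbf 1^\top/R).$$

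Let $X=(X_1,\dots,X_R)$ be obtained by applying $\Sigma^{1/2}$ to $R$ independent GOE matrices. Since $\mathbf 1^\top\Sigma\mathbf 1=1$, the sum $A=\sum_mX_m$ is GOE. Let $B$ be an independent GOE matrix and $e$ a fixed unit vector. The losses are

$$f_m(\theta)=-\frac{\theta^\top X_m\theta}{2\sqrt2}\quad(m\le R),\qquad f_M(\theta)=\frac{s+s^{-1}}2\|\theta\|^2-\frac{\theta^\top B\theta}{2\sqrt2}-e^\top\theta.\tag{6}$$

As $d\to\infty$, the extreme eigenvalues of $\nabla^2f$ tend to $(1\mp s)^2/s$. Their ratio is $(1+\sqrt\kappa/4)^2$, which is below $\kappa$ for $\kappa\ge2$. Also $f(0)-f(\theta^*)\to s/2$, by (11) below.

By rescaling $f$ and $\theta$, we may assume $F=1$, $\mu<(1-s)^2/s$ and $L>(1+s)^2/s\ge4$. Then, with probability $1-o(1)$, (6) is a valid instance and every local loss is $\lambda L$-smooth.

### 5.2 Lower Bounds on Bits and Rounds

The first lemma is the source of the factor $\ln M$ in the bit count. Write $X_{-m}=(X_i)_{i\ne m}$.

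**Lemma 3.** *Let $R=M-1$ parties hold centered jointly Gaussian vectors $X_1,\dots,X_R$ with covariance $\Sigma\otimes I$, and let $S=\sum_mX_m$. The transcript $\Pi$ of any finite deterministic protocol satisfies*

$$\mathbb E\|\mathbb E[S\mid\Pi]\|^2\le\frac8{M\ln M}\sum_{m\le R}H(\Pi\mid X_{-m}).$$

Viola [16] proved a related $\Omega(M\log M)$ bound for testing a modular sum. The proof of Lemma 3 uses score projections and de Bruijn's identity, as in Stam [17]. Fisher information bounds for protocols with independent inputs appear in [18].

Now fix a dropout pattern and a deterministic $K$-round protocol, and run it on (6). Let $\Pi_t$ be the transcript of the first $t$ rounds. Given nested orthogonal projections $P_0\preceq\dots\preceq P_K$, put $P_{t',t}=P_t-P_{t'}$. Call an interval of rounds $(t',t]$ *slow* if at least one of the following holds:

- **(S1)** $t=t'+1$.
- **(S2)** Some client $m\le R$ drops out in every round of the interval.
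- **(S3)** $\|P_{t',t}AP_{t',t}\|_F\le\delta$.

Below, $c>0$ is a sufficiently small absolute constant.

**Lemma 4.** *Fix $M$, $b$, $K$, $\kappa\ge2$ and $0<\epsilon\le c\kappa^{-2}$. There are nested projections $P_t$ of rank $O(d^{1/4})$, each determined by $\Pi_t$, with the following property. The probability that $f(\hat\theta)-f(\theta^*)\le\epsilon$ and that $(0,K]$ can be partitioned into at most $J$ slow intervals tends to zero as $d\to\infty$. The convergence is uniform over protocols and dropout patterns.*

The proof is a continuous analogue of pointer chasing [19].

**Theorem 2.** *There are absolute constants $c,C>0$ such that the following holds. Fix $M\ge2$, $\kappa\ge2$, $0<\epsilon\le c\kappa^{-2}$, $b$, $p$ and $K$. For all sufficiently large $d$, every $\epsilon$-accurate $K$-round protocol satisfies*

$$K\ge c\,\Psi\sqrt\kappa\ln(1/\epsilon),$$

*and on some instance it uploads in expectation at least*

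$$c\,dM\ln M\,\sqrt\kappa\ln(1/\epsilon)$$

*bits. This holds even if accuracy is required only for $CL$-smooth quadratic local losses.*

Theorems 1 and 2 together give the bounds in the abstract. For $\kappa\ge2C$, Theorem 2 can be applied with $L/C$ in place of $L$. The bounds therefore remain tight if every local loss is assumed to be $L$-smooth.

## 6 Conclusion

Under the assumptions of [2], MAQG attains the optimal order of both rounds and uploaded bits, for every bandwidth, dropping rate and number of clients.

The result is theoretical, and no experiments are reported. The constants in Theorem 2 are not optimized, and its dimension threshold depends on the fixed parameters, including $K$ and $b$. The hard instances have nonconvex local losses, which the assumptions allow. When every local loss is convex and well conditioned, the methods of [7] can be cheaper.

## A Mathematical Proof

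### A.1 Proof of Lemma 1

Rounding gives $\|\varepsilon_m^k\|_\infty\le\Delta_k/2$, so $\|\theta^k-y^k\|\le r_k$. We treat the shifted query point as an inexact oracle, as in [20]. Let $l(v)=f(\theta^k)+\langle g^k,v-\theta^k\rangle$. For every $v$,

$$l(v)+\tfrac\mu4\|v-y^k\|^2-\tfrac\mu2r_k^2\le f(v)\le l(v)+L\|v-y^k\|^2+Lr_k^2.\tag{7}$$

Since $x^{k+1}=y^k-\alpha g^k$, the upper bound gives

$$f(x^{k+1})\le l(y^k)-\tfrac{3\alpha}4\|g^k\|^2+Lr_k^2.$$

Put $w=(1-\tau)z^k+\tau y^k$. Summing (1) over the clients gives $z^{k+1}=w-(\alpha/\tau)g^k$. Since $\tau^2=\alpha\mu/2$,

$$\tfrac\mu4\|z^{k+1}-\theta^*\|^2=\tfrac\mu4\|w-\theta^*\|^2-\tau\langle g^k,w-\theta^*\rangle+\tfrac\alpha2\|g^k\|^2.$$

Also $\tau(w-\theta^*)=(1-\tau)(y^k-x^k)+\tau(y^k-\theta^*)$. Adding the last two displays and using convexity of the squared norm yields

$$\mathbb V^{k+1}\le(1-\tau)\big[l(x^k)+\tfrac\mu4\|z^k-\theta^*\|^2\big]+\tau\big[l(\theta^*)+\tfrac\mu4\|y^k-\theta^*\|^2\big]-f(\theta^*)-\tfrac\alpha4\|g^k\|^2+Lr_k^2.$$

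Substitute $l(x^k)=f(x^k)-D_f(x^k,\theta^k)$, apply the lower bound in (7) at $\theta^*$, and use $\tau\mu/2\le L$. ∎

### A.2 Proof of Lemma 2

**Hash maps.** Let $\mathcal Z$ be the set of integer points of norm at most $2^j\sqrt d/10$. Comparing the volume of their unit cubes with that of a ball gives

$$|\mathcal Z|\le\big(\sqrt{2\pi e}\,(2^j/10+1/2)\big)^d\le2^{(j-1)d}.$$

Choose a prime $q\in(2^{jd-1},2^{jd}]$, so that $q>|\mathcal Z|$. Coordinates of points of $\mathcal Z$ are smaller than $|\mathcal Z|$ in absolute value, so nonzero points remain nonzero modulo $q$. A uniformly random linear form vanishes at each of them with probability $1/q$. Hence some form vanishes at none, and it serves as $\phi_j$.

**The exact recursion.** Consider (1)–(2) and put $\nu_k=\mathbb V^k/(\sigma^k\bar V)$. Strong convexity gives $\nu_0\le1$. Lemma 1 reads

$$\sigma\nu_{k+1}+\tfrac\tau4a_k\le(1-\tau)\nu_k+\tfrac\tau2.$$

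Induction and summation give

$$\nu_k\le1,\qquad a_k\le4/\tau,\qquad \sum_{k<N}a_k\le4/\tau+2N.\tag{8}$$

A nonnegative $L$-smooth function $\psi$ satisfies $\|\nabla\psi\|^2\le2L\psi$, and therefore

$$\psi(v')\le2\psi(v)+L\|v'-v\|^2.\tag{9}$$

For $k\ge1$, let $\chi_k=D_f(\theta^{k-1},\theta^k)/(Lr_k^2)$. Apply (9) to $D_f(\cdot,\theta^k)$, using $\|x^k-\theta^{k-1}\|\le\alpha\|g^{k-1}\|+r_{k-1}$. Since $\tau\le1/\sqrt8$,

$$0\le\chi_k\le\frac{2a_k}{1-\tau}+\frac{2a_{k-1}+2}{\sigma}\le4a_k+3a_{k-1}+3.\tag{10}$$

**Decoding.** Suppose that the algorithm has computed $\theta^0,\dots,\theta^k$ correctly. For $k\ge1$, the integers in (3), before reduction, have a sum in $[M\chi_k,M\chi_k+M]$. By (8) and (10), this interval lies in $[0,q_0)$. Thus $\chi_k\le\hat\chi_k\le\chi_k+1$.

Set $g^{-1}=g^{-2}=y^{-1}=y^{-2}=0$. Then

$$\|g^i-g^{i-1}\|^2\le2L^2r_i^2\hat\chi_i\qquad(-1\le i\le k),$$

where the case $i=0$ follows from $\|g^0\|^2\le2LF$. Subtracting consecutive steps of (1) gives

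$$y^{k+1}=(2+\beta)y^k-(1+2\beta)y^{k-1}+\beta y^{k-2}-\alpha\big[(1+\beta)(g^k-g^{k-1})-\beta(g^{k-1}-g^{k-2})\big].$$

Compare this with (5) and use $r_i/r_{i+1}<1.11$:

$$\|\theta^{k+1}-\tilde\theta^{k+1}\|\le r_{k+1}+3r_k+3r_{k-1}+r_{k-2}+\tfrac{\sqrt2}{2}r_k\sqrt{\hat\chi_k}+\tfrac{\sqrt2}{4}r_{k-1}\sqrt{\hat\chi_{k-1}}\le\rho_kr_{k+1}.$$

In grid units this distance is at most $M\rho_k\sqrt d/2\le2^{b^k}\sqrt d/20$. Hence $\theta^{k+1}$ is also decoded correctly.

**Average precision.** For $N\ge1/\tau$, (8) and (10) give $\sum_{k<N}\hat\chi_k\le32/\tau+18N\le50N$. The average of $\rho_k$ is therefore at most $10+2\sqrt{50}<25$. By concavity, the average of $b^k$ is at most $\log_2(250M)+1\le\log_2M+9$. ∎

### A.3 Proof of Theorem 1

The first two bounds follow from rounding and (8). By strong convexity and Cauchy–Schwarz, $\|z^k-x^k\|^2\le6\mathbb V^k/\mu$. Hence $L\|y^k-x^k\|^2\le\frac34\mathbb V^k$. Applying (9) to $f-f(\theta^*)$ gives

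$$f(\theta^k)-f(\theta^*)\le\tfrac72\mathbb V^k+2Lr_k^2\le6\sigma^kF.$$

Thus $N=\lceil(2/\tau)\ln(6/\epsilon)\rceil$ iterations suffice. The scalar (3) takes $O(\ln(M\kappa))=O(d\ln M)$ bits, so Lemma 2 gives the bit count.

Consider a phase in which every client must deliver $j$ packets. If $p=0$, it takes $j$ rounds. Otherwise put $\zeta=p^{-1/2}$. The waiting time $T_1$ for one packet satisfies $\mathbb E\zeta^{T_1}=1+\zeta\le2\zeta$. The length $T$ of the phase therefore satisfies $\zeta^{\mathbb ET}\le\mathbb E\zeta^T\le M(2\zeta)^j$, which gives

$$\mathbb ET\le j+\frac{2(\ln M+j\ln2)}{\ln(1/p)}.$$

There are at most $2N$ phases. Their average $j$ is $O(1+\ln M/b)$, which is also $O(\ln M)$. The expected number of rounds is thus $O(N\Psi)$. By Markov's inequality, stopping at three times this bound succeeds with probability at least $2/3$. ∎

### A.4 Proof of Lemma 3

Each event $\{\Pi=\pi\}$ is a product set $\prod_m\mathcal R_{m,\pi}$. Put

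$$\eta_m=\mathbb E[(\Sigma^{-1}X)_m\mid\Pi],\qquad Q=\mathbb E\|\mathbb E[S\mid\Pi]\|^2.$$

Since $\mathbf 1^\top\Sigma^{-1}=R\mathbf 1^\top$, we have $R^{-1}\sum_m\eta_m=\mathbb E[S\mid\Pi]$.

**A bound at each scale.** Let $\mathcal S$ be a set of $k$ parties, and let $0<t\le1/(k+1)$. The $\mathcal S\times\mathcal S$ block of $\Sigma^{-1}$ has norm at most $k+1$. Hence $\Sigma\succeq tI_{\mathcal S}$, where $I_{\mathcal S}$ is the coordinate projection.

We can therefore write $X=X^0+\xi$. Here the $\xi_m$ with $m\in\mathcal S$ are independent $N(0,tI)$ vectors, independent of $X^0$, and the other $\xi_m$ vanish. Gaussian conditioning gives $\mathbb E[\xi_m\mid X]=t(\Sigma^{-1}X)_m$ for $m\in\mathcal S$.

Let $\gamma_t$ be the density of $N(0,tI)$. For $m\in\mathcal S$, define

$$\eta'_m=t^{-1}\mathbb E[\xi_m\mid\Pi,X^0]=\nabla\ln(1_{\mathcal R_{m,\Pi}}*\gamma_t)(X_m-\xi_m).$$

Then $\mathbb E[\eta'_m\mid\Pi]=\eta_m$. The joint law of $(X,\xi_m)$ is the same for all admissible $\mathcal S\ni m$. Hence $i_m(t)=\mathbb E\|\eta'_m\|^2$ does not depend on $\mathcal S$.

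Given $(\Pi,X^0)$, the $\xi_m$ are still independent. So for $m\ne m'$,

$$\mathbb E\langle\eta'_m,\eta'_{m'}\rangle=t^{-2}\,\mathbb E\langle\xi_m,\xi_{m'}\rangle=0.$$

It follows that $\mathbb E\|\sum_{m\in\mathcal S}\eta_m\|^2\le\sum_{m\in\mathcal S}i_m(t)$. Average over all sets of size $k$ and apply Jensen's inequality:

$$kRQ\le\sum_mi_m(t)\qquad\text{for }1\le k\le R,\quad 0<t\le\frac1{k+1}.$$

Use the largest admissible $k$ for each $t$ and integrate:

$$\sum_m\int_0^{1/2}i_m(t)\,dt\ge RQ\sum_{k=1}^R\frac1{k+1}\ge RQ\ln\frac{M+1}2\ge\frac{QM\ln M}4.$$

**Summing the scales.** Take $\mathcal S=\{m\}$ and $t=1/2$, and realize $\xi_m$ as the endpoint of a Brownian motion on $[0,1/2]$. Let $X^{(t)}$ be $X$ with the increment over the last $t$ units of time removed. Put $p_t(\pi\mid x)=\Pr(\Pi=\pi\mid X^{(t)}=x)$.

This function solves the heat equation in $x_m$, and $i_m(t)=\mathbb E\|\nabla_m\ln p_t(\Pi\mid X^{(t)})\|^2$. As $t$ decreases, $p_t(\pi\mid X^{(t)})$ is a martingale. Itô's formula for $p_t\ln p_t$, summed over $\pi$, gives

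$$\frac{d}{dt}H(\Pi\mid X^{(t)})=\frac12i_m(t).$$

Since $X^{(1/2)}$ determines $X_{-m}$, we get $\int_0^{1/2}i_m(t)\,dt\le2H(\Pi\mid X_{-m})$. Combining the two bounds proves the lemma. ∎

### A.5 Proof of Lemma 4

Only $d$ varies in this section. The symbols $O_P$ and $o_P$ denote bounds in probability, uniform over protocols and dropout patterns.

#### Gaussian preliminaries

Besides Gaussian concentration and the Gaussian Poincaré inequality, we use three standard facts.

**(G1)** For a GOE matrix, the extreme eigenvalues tend to $\pm2$ in probability, and every moment of the norm is bounded uniformly in $d$ [21].

**(G2)** Independent GOE matrices $G_1,\dots,G_a$ are asymptotically free semicircular variables [21, Ch. 5]. Explicitly, let $l_i$ be left tensor multiplication by the $i$th basis vector on $\bigoplus_{j\ge0}(\mathbb R^a)^{\otimes j}$. Define a linear map on noncommutative polynomials by $[1]=1$ and $[G_i\Gamma]=(l_i+l_i^*)[\Gamma]$. For fixed polynomials $\Gamma,\Gamma'$,

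$$d^{-1}\operatorname{tr}(\Gamma^\top\Gamma')=\langle[\Gamma],[\Gamma']\rangle+O(1/d)\quad\text{in every }L^q,\ q<\infty.$$

The rate follows from Wick's formula and concentration. The map $[\cdot]$ is injective because it preserves terms of top degree.

**(G3)** Talagrand's inequality [22] states that $W_2^2(\nu,\gamma)\le2v\,\mathrm{KL}(\nu\|\gamma)$ for $\gamma=N(0,vI)$. Apply it to the conditional law of a GOE matrix $G$ given a variable $Z$. From $(G,Z)$ and a fresh seed, one can then generate a GOE matrix $G^\circ$ that is independent of $Z$ and satisfies

$$\mathbb E\|G-G^\circ\|_F^2\le4I(G;Z)/d.$$

Define the Chebyshev polynomials by $U_0=1$, $U_1=x$ and $U_{\ell+1}=xU_\ell-U_{\ell-1}$. Let $H_1,\dots,H_j$ be linear combinations of the $G_i$ with unit coefficient vectors $h_1,\dots,h_j$. Call

$$\Gamma=U_{\ell_1}(H_1)\cdots U_{\ell_j}(H_j)$$

*reduced* if all $\ell_i\ge1$ and consecutive $h_i$ are orthogonal. The recurrence gives $[\Gamma]=h_1^{\otimes\ell_1}\otimes\dots\otimes h_j^{\otimes\ell_j}$.

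**Lemma 5.** *Let $\Gamma$ be reduced with $H_1=G_1$. Let $\mathcal H$ be a $\sigma$-field that is independent of $G_1$ and makes $G_2,\dots,G_a$ measurable. If $C,C'$ are $\mathcal H$-measurable with Frobenius norms at most one, then $\mathbb E\|C\Gamma C'\|_F^2=O(1/d)$.*

*Proof.* Integrate out $G_1$ by repeated Gaussian integration by parts. Each step removes two copies of $G_1$, contributes a factor $1/d$, and creates at most one trace. Hence $\mathbb E[\Gamma\mid\mathcal H]$ is a combination of monomials in $G_2,\dots,G_a$, whose coefficients are fixed polynomials in $1/d$ and normalized traces.

By (G2), this equals a fixed polynomial $\Gamma_0(G_2,\dots,G_a)$, up to an error whose operator norm is $O(1/d)$ in $L^2$. Therefore

$$\|[\Gamma_0]\|^2=\lim_{d\to\infty} d^{-1}\mathbb E\operatorname{tr}(\Gamma_0^\top\Gamma)=\langle[\Gamma_0],[\Gamma]\rangle=0.$$

The last equality holds because the first tensor factor of $[\Gamma]$ is the first basis vector. Thus $\Gamma_0=0$, and the conditional mean contributes $O(d^{-2})$.

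For $\mathcal H$-measurable unit vectors $u,u'$, the Poincaré inequality gives

$$\operatorname{Var}(u^\top\Gamma u'\mid\mathcal H)\le O(1/d)\,\mathbb E\big[(1+\max_i\|G_i\|)^{2\deg\Gamma}\mid\mathcal H\big].$$

Sum over the rows of $C$ and the columns of $C'$, and use (G1). ∎

#### Word vectors

Put $n=48J$. For a word $w$ in the letters $A,B$, replace each maximal run of length $\ell$ by $U_\ell(A)$ or $U_\ell(B)$. Apply the resulting product to $e$, and call the vector $v_w$. The empty word gives $e$. Only words of length at most $n$ are used.

For a fixed polynomial $\Gamma(A,B)$, orthogonal invariance and the Poincaré inequality give $e^\top\Gamma e=\langle1,[\Gamma]\rangle+o_P(1)$. With $W=(A+B)/\sqrt2$, the Chebyshev generating function gives

$$\theta^*=(s+s^{-1}-W)^{-1}e=\sum_{\ell\ge0}s^{\ell+1}U_\ell(W)e.$$

The scalar series converges uniformly on a neighborhood of $[-2,2]$. By (G1) and (G2),

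$$\langle v_w,v_{w'}\rangle=1_{w=w'}+o_P(1),\qquad \langle\theta^*,v_w\rangle=s^{|w|+1}2^{-|w|/2}+o_P(1).\tag{11}$$

#### The projections

Introduce independent auxiliary seeds $\omega_A,\omega_B$. At time $t$, call a variable *$A$-local* if it is a function of $(\Pi_t,X,\omega_A)$, and *$B$-local* if it is a function of $(\Pi_t,B,\omega_B)$. Transcript events are product sets, so these two families are independent given $\Pi_t$.

We have $H(\Pi_t)=O(d)$. By (G3), there are an $A$-local GOE matrix $A_t^\circ$ and a $B$-local GOE matrix $B_t^\circ$, both independent of $\Pi_t$, at Frobenius distance $O_P(1)$ from $A$ and $B$ respectively. By (G1), the $2n$ differences

$$D=U_\ell(A)-U_\ell(A_t^\circ)\quad\text{and}\quad D=U_\ell(B)-U_\ell(B_t^\circ),\qquad1\le\ell\le n,$$

also have Frobenius norm $O_P(1)$. Write $\hat D=D/\|D\|_F$, with $\hat0=0$.

At $t=0$, take $A_0^\circ=A$, $B_0^\circ=B$ and $P_0=ee^\top$. For $t\ge1$, enlarge the range of $P_{t-1}$ by the top $\lceil d^{1/4}\rceil$ eigenvectors of each $\mathbb E[\hat D^2\mid\Pi_t]$. At $t=K$, also add $\hat\theta$. This defines $P_t$. Each $\mathbb E[\hat D^2\mid\Pi_t]$ is positive semidefinite with trace at most one, so

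$$\big\|(I-P_t)\,\mathbb E[\hat D^2\mid\Pi_t]\,(I-P_t)\big\|\le d^{-1/4}.\tag{12}$$

#### Decoupling

Fix $t$. Let $Y$ be a function of $(\Pi_t,X)$, and write $A=G\cos\varphi+A'\sin\varphi$ in one of two ways:

- **(i)** $Y$ takes $\exp(O(d))$ values, $G=A$ and $\varphi=0$.
- **(ii)** $Y=X_{-m}$ and $A'\sin\varphi=\mathbb E[A\mid Y]$, with $G$ and $A'$ normalized to be GOE.

The matrix $A'$ is omitted when $\varphi=0$. In case (ii), $G$ is independent of $Y$. Moreover, $\cos^2\varphi=1/(\Sigma^{-1})_{mm}\ge1/(1+\lambda^{-2})$, so $|\sin\varphi|\le1/\lambda$. In both cases $I(G;\Pi_t,Y)=O(d)$.

**Lemma 6.** *Let $P$ be an orthogonal projection of rank $O(d^{1/4})$ determined by $(\Pi_t,Y,B)$. If $w$ does not begin with $A$ and $1\le\ell\le n$, then*

$$\|P\,U_\ell(G)(I-P_t)v_w\|=o_P(1).$$

*In case (i) with $Y$ constant, the same holds with the roles of $A$ and $B$ exchanged.*

*Proof.* By (G3), take an $A$-local GOE matrix $G^\circ$ that is independent of $(\Pi_t,Y)$ and satisfies $\|G-G^\circ\|_F=O_P(1)$. Put

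$$A^\circ=G^\circ\cos\varphi+A'\sin\varphi,\qquad B^\circ=B_t^\circ,\qquad \mathcal H=\sigma(\Pi_t,Y,B,\omega_B).$$

By conditional independence, $G^\circ$ is independent of $\mathcal H$, and $B^\circ$ is independent of $(\Pi_t,X,\omega_A)$.

*Step 1.* We show that every $\mathcal H$-measurable $C$ with $\|C\|_F\le1$ satisfies

$$\|C\,U_\ell(G^\circ)v_w\|=O_P(d^{-1/4}).\tag{13}$$

Write $v_w=Q_j\cdots Q_1e$, with one factor for each run. Let $Q_i^\circ$ be the same factor evaluated at $A^\circ$ or $B^\circ$, and put $D_i=Q_i-Q_i^\circ$. Then

$$v_w=Q_j^\circ\cdots Q_1^\circ e+\sum_{i=1}^jQ_j^\circ\cdots Q_{i+1}^\circ D_i\,Q_{i-1}\cdots Q_1e.$$

Set $\hat D_0=e$ and $\Gamma_i=U_\ell(G^\circ)Q_j^\circ\cdots Q_{i+1}^\circ$. Each $\Gamma_i$ is reduced, because $w$ does not begin with $A$. Since $\|D_i\|_F$ and $\|Q_i\|$ are $O_P(1)$, it suffices to prove $\mathbb E\|C\Gamma_i\hat D_i\|_F^2=O(d^{-1/2})$ for $0\le i\le j$.

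If $i=0$ or $Q_i$ is a polynomial in $B$, then $\hat D_i$ is $\mathcal H$-measurable and Lemma 5 applies.

Otherwise $\hat D_i$ is $A$-local, $i<j$, and $Q_{i+1}^\circ$ is a polynomial in $B^\circ$. Draw a second copy of $(X,\omega_A)$ from its conditional law given $(\Pi_t,Y)$, conditionally independently of everything else. Mark the resulting objects with tildes. The two copies are conditionally i.i.d. given $\mathcal H$. With $\Xi=\Gamma_i\hat D_i$,

$$\mathbb E[\|C\Xi\|_F^2\mid\mathcal H]\le\big\|\mathbb E[\Xi\Xi^\top\mid\mathcal H]\big\|_F=\big(\mathbb E[\|\Xi^\top\tilde\Xi\|_F^2\mid\mathcal H]\big)^{1/2}.$$

The matrices $G^\circ,\tilde G^\circ,A',B^\circ$ are independent GOE matrices. The product $\Gamma_i^\top\tilde\Gamma_i$ is reduced, since its middle factors are $U_\ell(G^\circ)U_\ell(\tilde G^\circ)$. Its first factor is a polynomial in $B^\circ$, which is independent of $\Pi_t$ and both copies of $(X,\omega_A)$ taken together. Lemma 5 with $G_1=B^\circ$ gives $\mathbb E\|\Xi^\top\tilde\Xi\|_F^2=O(1/d)$. This proves (13).

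For constant $Y$ in case (i), the argument is symmetric in the two sides.

*Step 2.* We show that every $A$-local $C$ with $\|C\|_F\le1$ satisfies

$$\|C(I-P_t)v_w\|=O_P(d^{-1/8}).\tag{14}$$

For the empty word the left side is zero. Otherwise

$$v_w=U_{\ell'}(B_t^\circ)v_{w'}+Dv_{w'},$$

where $w'$ does not begin with $B$, and $D$ is one of the $B$-local differences in (12). The symmetric form of (13), applied to $C(I-P_t)$, bounds the first term. For the second term, conditional independence and (12) give $\mathbb E\|C(I-P_t)\hat D\|_F^2\le d^{-1/4}$.

*Step 3.* The matrix $D'=U_\ell(G)-U_\ell(G^\circ)$ is $A$-local, with $\|D'\|_F=O_P(1)$. We have

$$PU_\ell(G)(I-P_t)v_w=PD'(I-P_t)v_w+PU_\ell(G^\circ)v_w-PU_\ell(G^\circ)P_tv_w.$$

Both projections are $\mathcal H$-measurable and have Frobenius norm $O(d^{1/8})$. By (14), (13) and Lemma 5 respectively, the three terms are $O_P(d^{-1/8})$, $O_P(d^{-1/8})$ and $O_P(d^{-1/4})$. ∎

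#### Progress on slow intervals

Let $v=v_w$, where $w$ does not begin with $A$. We claim that on every slow interval

$$\|P_{t',t}AP_{t',t}v\|\le\delta\|P_{t',t}v\|+o_P(1).\tag{15}$$

Under (S3), this is immediate.

Under (S1), apply case (i) of Lemma 6 with $P=P_t$ twice. At time $t'$, let $Y$ be the round-$t$ uploads of clients $1,\dots,R$. At time $t$, let $Y$ be constant. Subtracting gives $P_tAP_{t',t}v=o_P(1)$.

Under (S2), $P_t$ is determined by $(\Pi_{t'},X_{-m},B)$. Apply case (ii) at times $t'$ and $t$, and subtract. This gives $P_tGP_{t',t}v=o_P(1)$. The remaining part of $A$ satisfies $\|A'\sin\varphi\|\le3/\lambda=\delta$ with probability $1-o(1)$.

The numbers of words and intervals do not depend on $d$. All these estimates therefore hold simultaneously, and they apply to a random partition.

Suppose that $0=t_0<\dots<t_{J'}=K$ is a partition into $J'\le J$ slow intervals. Put $\Lambda_0=P_0$ and $\Lambda_j=P_{t_{j-1},t_j}$. For a word $w$ of length $n$, list its run factors from the right as $Q_1,Q_2,\dots$, with lengths $\ell_1,\ell_2,\dots$. Let $v_0=e$ and $v_i=Q_iv_{i-1}$. Lemma 6 at time $t_j$, with $P=\Lambda_j$, gives

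$$\Lambda_jv_i=\sum_{j'\le j}\Lambda_jQ_i\Lambda_{j'}v_{i-1}+o_P(1).$$

Define $\Phi_i=\sum_j\delta^j\|\Lambda_jv_i\|$, so that $\Phi_0=1$. With probability $1-o(1)$, we have $\|Q_i\|\le\ell_i+2$.

The terms with $j'<j$ contribute at most $2\delta\|Q_i\|\Phi_{i-1}$ to $\Phi_i$. The diagonal terms contribute at most $\|Q_i\|\Phi_{i-1}$. If $Q_i=A$, they contribute at most $\delta\Phi_{i-1}+o_P(1)$, by (15) and $e^\top Ae=o_P(1)$. Hence

$$\Phi_i\le7^{\ell_i}\Phi_{i-1}+o_P(1)\ \text{ always},\qquad \Phi_i\le7\delta\,\Phi_{i-1}+o_P(1)\ \text{ if }Q_i=A.$$

Call $w$ *good* if at least $2J$ of its runs consist of a single $A$. For a good word,

$$\|P_Kv_w\|\le\delta^{-J}7^n\delta^{2J}+o_P(1)=20^{-n}+o_P(1).\tag{16}$$

Cut a uniformly random word into $16J$ triples. The number of triples equal to $BAB$ is binomial with integer mean $2J$, so $2J$ is also its median. Thus at least $2^{n-1}$ words are good.

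#### The error of the output

We have $s\ge1/7$ and $s^{2n}\ge\exp(-16n/\sqrt\kappa)\ge\sqrt\epsilon$. For small $c$, the condition $\epsilon\le c\kappa^{-2}$ therefore gives

$$J\ge16\sqrt\kappa,\qquad s^{2n+2}\ge8\kappa\epsilon,\qquad \sqrt{2\kappa}\,20^{-n}\le\tfrac13s^{n+1}2^{-n/2}.$$

Suppose also that the instance is valid and that the output has error at most $\epsilon$. Since $\mu\ge4/\kappa$,

$$\|\hat\theta-\theta^*\|^2\le\kappa\epsilon/2,\qquad \|\hat\theta\|\le\sqrt{2\kappa}.$$

Recall that $P_K\hat\theta=\hat\theta$. By (11) and (16), outside an event of probability $o(1)$, every good word satisfies

$$|\langle\theta^*-\hat\theta,v_w\rangle|\ge\tfrac12s^{n+1}2^{-n/2}.$$

The Gram matrix of the $v_w$ tends to the identity. Summing over the good words gives

$$\|\hat\theta-\theta^*\|^2\ge(1-o(1))\,s^{2n+2}/8\ge(1-o(1))\,\kappa\epsilon,$$

which is a contradiction for large $d$. ∎

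### A.6 Proof of Theorem 2

Run the protocol on (6). For each value of its random seeds and the dropout pattern, take the projections of Lemma 4. Let $Z$ be the least number of slow intervals that partition $(0,K]$.

The protocol succeeds with probability at least $2/3-o(1)$. By Lemma 4, $\Pr(Z>J)\ge2/3-o(1)$. Hence, for large $d$,

$$\mathbb EZ\ge J/2.\tag{17}$$

**Bits.** Starting from $t'=0$, find the first $t$ for which (S3) fails on $(t',t]$. Cut this interval into $(t',t-1]$ and $(t-1,t]$, each of which is slow or empty, and repeat from $t$. The failing intervals give orthogonal diagonal blocks of $P_KAP_K$. Therefore

$$Z\le1+2\delta^{-2}\|P_KAP_K\|_F^2.\tag{18}$$

Fix the seeds and the dropout pattern. For the analysis only, append one step to the protocol. Each client $m\le R$ announces the entries of $P_KX_mP_K$ in a public orthonormal basis of the range of $P_K$. The entries are clipped to $[-d,d]$ and rounded to multiples of $1/d$. This costs $O(\sqrt d\ln d)$ bits.

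The extended transcript $\Pi^+$ determines $P_KAP_K$ up to mean squared Frobenius error $o(1)$. Indeed, there are $O(\sqrt d)$ entries, and clipping is negligible by (G1). Thus

$$\mathbb E\|P_KAP_K\|_F^2\le\mathbb E\big\|\mathbb E[A\mid\Pi^+,B]\big\|_F^2+o(1).$$

Let $T_m$ be the number of bits that client $m$ uploads in the original protocol, and let $T=\sum_mT_m$. Given $(X_{-m},B)$, the messages of client $m$ determine $\Pi^+$. Their lengths and the appended step contribute $o(d)$ entropy. Hence

$$H(\Pi^+\mid X_{-m},B)\le(\ln2)\,\mathbb ET_m+o(d).$$

Apply Lemma 3 to $\sqrt{d/2}\,X$ for each fixed $B$. Averaging over $B$, the seeds and the pattern gives

$$\mathbb E\|P_KAP_K\|_F^2\le\frac{12\,\mathbb ET}{dM\ln M}+o(1).$$

Together with (17), (18) and $J\ge16$, this yields

$$\mathbb ET\ge(\delta^2J/60-o(1))\,dM\ln M.$$

Since $T\le KMbd$, the instances that are invalid or have a local loss that is not $\lambda L$-smooth contribute only $o(d)$. This proves the bit bound with $C=\lambda$. It also gives

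$$K\ge\frac{\delta^2J}{61}\cdot\frac{\ln M}{b}.\tag{19}$$

**Dropouts.** Let $h=\lfloor\ln M/\ln(1/p)\rfloor$. Divide time into cycles, each ending as soon as every client $m\le R$ has been active in it. A cycle splits into at most one interval of type (S2) and one of type (S1). An unfinished cycle is of type (S2).

The cycle lengths are i.i.d. If $h=0$, each is at least $h+1$. Otherwise $p^h\ge1/M$, so a cycle has length at least $h+1$ with probability

$$1-(1-p^h)^R\ge1-(1-1/M)^{M-1}\ge\tfrac12.$$

The expected number of cycles needed to cover $K$ rounds is thus at most $2\lceil K/(h+1)\rceil$. Hence $\mathbb EZ\le4K/(h+1)+4$, and (17) gives

$$K\ge\frac{(h+1)J}{16}\ge\frac J{16}\max\Big\{1,\frac{\ln M}{\ln(1/p)}\Big\}.$$

Combining this with (19) proves $K\ge c\,\Psi\sqrt\kappa\ln(1/\epsilon)$. ∎
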